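# Time-Varying Policies in Robust Data-Driven LQG Control: A Dichotomy under a Small-Gain Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy data determine an impulse response only up to an error bound. The resulting robust Linear Quadratic Gaussian (LQG) problem sets a time-varying feedback policy against a time-invariant, unstructured model error. Does time variation lower the worst-case cost? We answer this question for the exact nonconvex problem in the long-horizon limit. We assume a stable estimated model, constant weights, and linear policies satisfying the usual small-gain constraint. With a single input or a single output, the optimal cost per step converges to that of the best time-invariant controller, for every size of the error. With at least two inputs and two outputs, this fails for suitable models and weights: a memoryless gain that changes sign at each step beats every time-invariant controller. In all dimensions, periodic policies improve the cost by at most a factor depending only on the small-gain margin.

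## I. Introduction

A controller designed from noisy trajectories must perform well on every plant that the data cannot exclude. A common approach is to estimate a model, bound its error, and minimize the worst-case cost [1]–[4]. The Behavioral Input-Output Parametrization (BIOP) of Furieri, Guo, Martin and Ferrari-Trecate [1] poses this problem for finite-horizon output feedback. Since the problem is nonconvex, [1] and its extension [3] optimize an upper bound instead. Little is known about the exact problem, whose value is the best performance that the error bound can certify.

The formulation in [1] is asymmetric: the model error is Toeplitz, whereas the policy is an arbitrary causal matrix. The infinite-horizon formulation in [2] admits only time-invariant controllers. Whether the two describe the same limit of performance depends on whether a policy can exploit the time invariance of the error.

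Classical results fall into two groups. Time variation does not help for induced-norm performance, or for robust stabilization under unstructured uncertainty [5]–[8]. It can help against parametric uncertainty, such as an unknown gain [6]. Neither group covers the worst-case LQG cost. Work on robust $\mathcal H_2$ performance [9]–[11] largely concerns multiplier bounds. Recent global optimality results concern nominal LQG [12] and mixed $\mathcal H_2/\mathcal H_\infty$ control [13]. Stationary policies are optimal for classes of problems in which only the noise distribution is uncertain [14]. There the cost is convex in the closed-loop responses. Plant uncertainty destroys this convexity, so one cannot simply average a policy over time.

Our main contribution is to determine exactly the dimensions in which time variation can help, for stable models, constant weights, and linear policies under the small-gain constraint used in [1].

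1. With one input or one output, it gives no advantage in the long-horizon cost per step.
2. For every other pair of dimensions, there is an instance in which it gives a strict advantage, although the uncertainty is a single unstructured ball.
3. For periodic policies, the advantage is bounded independently of the model, weights, dimensions and period.

To the best of our knowledge, these statements are new. The first rests on a minimax identity for the nonconvex problem and on an ergodic argument with long delays. Hidden convexity under rank-one uncertainty is known for robust stabilization [15]. The use of high powers of $z$ to imitate random phases comes from the theory of analytic martingales and Jensen measures [16]. Our example builds on the ability of periodic feedback to handle an unknown gain [6].

Section II states the problem. Section III treats systems with one input or one output, Section IV treats the remaining dimensions, and Section V concludes. The longer proofs are in the Appendix.

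### A. Notation

We write $z$ for the unit delay and $\int$ for the normalized integral over the unit circle $\mathbb T$. The space $\mathcal H_\infty$ consists of bounded analytic matrix functions on the unit disc with real Taylor coefficients. We identify these with causal Toeplitz operators on $\ell_2(\mathbb Z)$.

The operator norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. The norm and inner product of $L_2(\mathbb T)$, based on the Frobenius norm, are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. The standard basis vectors are $e_i$. The constant $C$ may change between occurrences.

## II. Problem Statement

Over a horizon $N$, consider a plant with $m$ inputs and $p$ outputs under a causal linear policy:
$$
\mathbf y=G\mathbf u+\mathbf y_{free}+\mathbf v,\qquad \mathbf u=K\mathbf y+\mathbf w .
$$
Here $G$ is strictly causal and block Toeplitz, and $K$ is any block lower-triangular matrix. The noises are independent, white, zero-mean and Gaussian, with covariances $\Sigma_v\succ0$ and $\Sigma_w\succeq0$. For $L\succeq0$ and $R\succ0$, the cost is
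$$
J_N^2=\mathbb E\sum_{t=0}^{N-1}\big(y(t)^{\mathsf T}Ly(t)+u(t)^{\mathsf T}Ru(t)\big).
$$

**Assumption 1.** The estimated responses are the truncations of a fixed $\widehat G\in\mathcal H_\infty$ with $\widehat G(0)=0$ and a fixed $\widehat{\mathbf y}_{free}\in\ell_2$. The errors $\Delta=G-\widehat G$ and $\delta_0=\mathbf y_{free}-\widehat{\mathbf y}_{free}$ have norm at most $\epsilon>0$.

### A. Robust design through the IOP

Following the input-output parametrization (IOP) [17], let $Q=\widehat\Phi_{uy}=K(I-\widehat GK)^{-1}$. The map $K\mapsto Q$ is a bijection of the causal matrices. The true response from $(\mathbf v,\mathbf w)$ to $(\mathbf y,\mathbf u)$ is
$$
\Phi=\begin{bmatrix}I&G\\0&I\end{bmatrix}+\begin{bmatrix}G\\I\end{bmatrix}\Psi\begin{bmatrix}I&G\end{bmatrix},\qquad \Psi=(I-Q\Delta)^{-1}Q. \tag{1}
$$
Let $D_1=\operatorname{diag}(L,R)^{1/2}$ and $D_2=\operatorname{diag}(\Sigma_v,\Sigma_w)^{1/2}$ act at each time step. Then
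$$
J_N^2=\|D_1\Phi D_2\|_F^2+|D_1\Phi\,(\mathbf y_{free};0)|^2 .
$$

**Assumption 2.** Policies satisfy $\|Q\|\le\alpha$, where $\alpha>0$ is independent of $N$ and $\rho:=\epsilon\alpha<1$.

We study
$$
V_N=\min_{\|Q\|\le\alpha}\ \max_{\|\Delta\|\le\epsilon,\ |\delta_0|\le\epsilon}J_N^2, \tag{2}
$$
where $\Delta$ is strictly causal and block Toeplitz. This is the exact robust problem of [1, Proposition 3], with general constant weights and with the gain constraint that [1] imposes for synthesis. Rescaling the input, we take $\|\Delta\|\le1$ and $\alpha=\rho$ from now on.

### B. The stationary problem

Define
$$
\mathcal S=\{\Delta\in\mathcal H_\infty:\Delta(0)=0,\ \|\Delta\|\le1\},\qquad
\mathcal Q=\{Q\in\mathcal H_\infty:\|Q\|\le\rho\}.
$$
A *stationary policy* is a random causal operator $Q$ on $\ell_2(\mathbb Z)$, with $\|Q\|\le\rho$, whose law is invariant under $Q\mapsto z^{-1}Qz$. Elements of $\mathcal Q$ are deterministic examples. A periodic operator becomes stationary after a uniformly random shift over its period. Set
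$$
H(Q,\Delta)=\mathbb E\sum_{l\ge0}\|(D_1\Phi D_2)_{l,0}\|_F^2,\qquad
V(Q)=\sup_{\Delta\in\mathcal S}H(Q,\Delta),\qquad
V_{TI}=\min_{Q\in\mathcal Q}V(Q).
$$
Each summand of $H$ depends continuously on finitely many coefficients of $Q$. Thus $V$ is weakly lower semicontinuous on the weakly compact set $\mathcal Q\subset L_2$, and the minimum exists.

**Lemma 1.** *Under Assumptions 1–2, the truncation of a periodic policy $Q$ has worst-case cost at most $NV(Q)+O(1)$ in (2).*

*Proof.* By the matrix Carathéodory–Fejér theorem [18], every contractive block lower-triangular Toeplitz matrix is the truncation of an analytic function of norm at most one. Taking real parts of its Taylor coefficients preserves this property. Hence every error in (2) extends to $\mathcal S$.

Truncation is multiplicative on causal operators and does not increase column norms. This bounds the Frobenius term. The free-response term is bounded because $\Phi$ is uniformly bounded. ∎

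## III. Systems with One Input or One Output

**Theorem 1 (Time invariance is asymptotically optimal).** *Let Assumptions 1–2 hold and let $\min(m,p)=1$. Then*
$$
\lim_{N\to\infty}V_N/N=V_{TI}.
$$
*In particular, the truncations of one time-invariant controller solve (2) up to an additive error $o(N)$.*

The error need not be small relative to $\widehat G$, and $\rho$ may be arbitrarily close to one. We prove the theorem after three intermediate results, in which $m=1$.

### A. A relaxed cost

Write $q\in\mathcal Q$ for a time-invariant policy and $\delta\in\mathcal S$ for an error. Introduce the row $k=(1,-q)$ and the column $g=(1;\delta)$. For general $k=(k_1,k_2)$ and $g=(g_1;g_2)$, with scalar first components, define at each frequency
$$
\begin{aligned}
a(g)&=|L^{1/2}(\widehat Gg_1+g_2)|^2+R|g_1|^2=:g^*Mg,\\
b(k)&=|k_2\Sigma_v^{1/2}|^2+\Sigma_w|k_1-k_2\widehat G|^2,\\
j(g)&=|g_1|^2-|g_2|^2=:g^*\Omega g .
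\end{aligned}
$$
Equation (1) becomes $\Phi=\operatorname{diag}(I,0)+(G;1)(q,1+q\widehat G)/(1-q\delta)$. After weighting, the two terms are orthogonal because $G$ is strictly causal. We subtract the constant $\operatorname{tr}(L\Sigma_v)$ from all costs per step in this section and its proofs. Then
$$
H(q,\delta)=\int f(k,g),\qquad f(k,g)=\frac{a(g)b(k)}{|kg|^2}.
$$

Let $\mathcal C=\{k\ne0:|k_2|\le\rho|k_1|\}$. For $k\in\mathcal C$ and $Y\in\ker k$,
$$
-j(Y)\ge\frac{1-\rho^2}{1+\rho^2}|Y|^2. \tag{3}
$$
We may therefore define the bounded multiplier and the relaxed cost
$$
\lambda(k)=\max_{0\ne Y\in\ker k}\frac{a(Y)}{-j(Y)},\qquad
\bar f(k,g)=\frac{b(k)\big(a(g)+\lambda(k)j(g)\big)}{|kg|^2},\qquad
\bar H(q,\delta)=\int\bar f(k,g).
$$
Both $f$ and $\bar f$ are unchanged by rescaling $k$ or $g$. The added term charges for the unused error budget $1-|\delta|^2$. The next lemma shows how a random phase collects this charge.

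**Lemma 2.** *Fix a frequency and $g\ne0$ with $j(g)\ge0$. The set $\mathcal C_g=\{k\in\mathcal C:kg=1\}$ is convex. If $j(g)>0$ and $Y\notin\mathbb Cg$, define on $\mathcal C_g$*
$$
Y_k=Y-(kY)g,\qquad F_Y(k)=b(k)\Big(a(g)+j(g)\frac{a(Y_k)}{-j(Y_k)}\Big).
$$
*Then $F_Y$ is convex and $\max_YF_Y(k)=\bar f(k,g)$. Moreover, for each such $Y$ there is an analytic map $D$ from the closed unit disc to the closed unit ball of $\mathbb C^p$ such that $D(0)=g_2/g_1$ and*
$$
\int_{\zeta\in\mathbb T}f\big(k,(1;D(\zeta))\big)=F_Y(k)\qquad\text{for all }k\in\mathcal C_g .
$$

### B. From stationary to time-invariant policies

An admissible error is deterministic and causal, so it cannot use a random phase directly. Suitably chosen long delays have the same effect, even against a time-varying policy.

**Proposition 1.** *Let Assumptions 1–2 hold with $m=1$. Every stationary policy satisfies*
$$
V(Q)\ge\sup_{\delta\in\mathcal S}\inf_{q\in\mathcal Q}\bar H(q,\delta).
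$$
*For $q\in\mathcal Q$, one also has $V(q)=\sup_{\delta\in\mathcal S}\bar H(q,\delta)$.*

It remains to exchange the supremum and the infimum. The relaxed cost is convex in the policy after a change of variables that depends on the error. It is concave in the error after a change of variables that depends on the policy. A standard minimax theorem therefore does not apply directly.

**Theorem 2 (Minimax identity).** *Under Assumptions 1–2 with $m=1$,*
$$
V_{TI}=\sup_{\delta\in\mathcal S}\inf_{q\in\mathcal Q}\bar H(q,\delta).
$$

*Proof of Theorem 1.* Lemma 1 gives $\limsup V_N/N\le V_{TI}$. For the converse, discard the nonnegative free-response term.

Transposition followed by time reversal preserves causality, Toeplitz structure and norms. It exchanges $m$ with $p$, and $(L,R)$ with $(\Sigma_w,\Sigma_v)$. We may thus assume $m=1$.

Take optimal matrices $Q_N$ along a subsequence attaining $\liminf V_N/N$. Extend them by zero, and move the time origin to a uniformly random point of $\{0,\dots,N-1\}$. The causal operators of norm at most $\rho$ form a compact metrizable space under entrywise convergence. Along a further subsequence, the laws therefore converge. A unit shift changes the $N$-th law by at most $2/N$ in total variation, so the limit is a stationary policy $Q$.

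Fix $\delta\in\mathcal S$ and an integer $B$. The blocks $\Phi_{l,0}$ with $l\le B$ are polynomials in the entries of the policy on $[0,B]$. This window leaves the original horizon with probability at most $B/N$. Letting first $N$ and then $B$ tend to infinity gives $H(Q,\delta)\le\liminf V_N/N$. Proposition 1 and Theorem 2 now yield
$$
\liminf V_N/N\ge V(Q)\ge V_{TI}.\qquad∎
$$

## IV. Systems with Several Inputs and Outputs

The restriction on the dimensions in Theorem 1 cannot be weakened.

**Theorem 3 (Periodic feedback can be strictly better).** *Let $m,p\ge2$ and $\rho\in(0,1)$. There are a stable rational model $\widehat G$, constant diagonal weights, and $\tau\in(0,\rho]$ with the following property. The memoryless controller*
$$
K_{t,t}=(-1)^t\tau\,e_2e_2^{\mathsf T}
$$
*has a response $Q_\tau$ of norm $\tau$, and*
$$
\limsup_{N\to\infty}V_N/N\le V(Q_\tau)<\inf\{V(Q):Q\in\mathcal H_\infty,\ \|Q\|<1\}\le V_{TI}.
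$$
*For any prescribed $\Lambda>0$, the weights can also be chosen so that $V(0)-V(Q_\tau)>\Lambda\,(V(0)-V_{TI})$.*

The instance is as follows. Let $\beta=9/10$ and $h(z)=(1-\beta z)^{-1}$. For small $\theta>0$, put $s=40\theta^2$, $c=\sqrt{1-s^2}$ and $\nu=\theta^3$. For large $\ell$, take
$$
\widehat G=z\begin{bmatrix}0&h/\theta\\ s(1-\nu-h/20)&0\end{bmatrix},\qquad
\begin{aligned}L&=\operatorname{diag}(2,1),&\Sigma_w&=\operatorname{diag}(1,\nu),\\ R&=\operatorname{diag}(\ell,1),&\Sigma_v&=\operatorname{diag}(\ell,\theta^4).\end{aligned} \tag{4}
$$
In higher dimensions, pad $\widehat G,L,\Sigma_w$ with zeros, and pad the diagonals of $R,\Sigma_v$ with $\ell$.

In the $2\times2$ instance, exactly two errors in the entire ball maximize the open-loop cost. They give opposite signs to the second channel, which is the only one that is inexpensive to use. Time-invariant feedback on this channel cannot help both plants. The alternating gain acts, on average, through two passages around the loop, and the unknown sign cancels.

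**Remark 1.** The relative improvement in the total cost is small in this example. The arbitrarily large ratio in Theorem 3 concerns the benefit of feedback over open loop. For periodic policies and fixed $\rho$, the ratio of total costs is always bounded.

**Proposition 2.** *Let Assumptions 1–2 hold, with any $m,p$. If $Q$ has period $P$, its time average $\bar Q=P^{-1}\sum_{i=0}^{P-1}z^{-i}Qz^i$ belongs to $\mathcal Q$ and satisfies*
$$
V(\bar Q)\le\big(1+(1-\rho)^{-2}\big)V(Q).
$$

*Proof.* On periodic operators, let $\|\cdot\|_2^2$ denote the squared Frobenius norm per step. Time averaging, denoted by a bar, is a contraction for this norm. From (1),
$$
D_1\Phi D_2=T+A\Delta(I-Q\Delta)^{-1}B,
$$
where $T$ is the nominal weighted response, $A=D_1(I+\widehat GQ;Q)$ and $B=(Q,I+Q\widehat G)D_2$. All three are affine in $Q$.

Take $\Delta=z^nW$ with $W\in\mathcal S$, and expand the inverse. The term of degree $d\ge1$ in $\Delta$ is $z^{dn}$ times an operator that depends only on $n\bmod P$ and has norm $O(\rho^{d-1})$. As $n\to\infty$ within a residue class, these terms and $T$ become mutually orthogonal. Hence, for every $i$,
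$$
V(Q)\ge\|T\|_2^2+\|(z^{-i}Az^i)WB\|_2^2 .
$$
Average over $i$, use convexity, and then average the remaining operators in time. This gives $V(Q)\ge\|\bar T\|_2^2+\|\bar AW\bar B\|_2^2$.

For any $\Delta\in\mathcal S$, the function $W=(1-\rho)\Delta(I-\bar Q\Delta)^{-1}$ lies in $\mathcal S$, and
$$
H(\bar Q,\Delta)=\|\bar T+(1-\rho)^{-1}\bar AW\bar B\|_2^2.
$$
The Cauchy–Schwarz inequality finishes the proof. ∎

## V. Conclusions

Among linear policies with a fixed small-gain margin, time-invariant controllers are asymptotically optimal for all stable models and constant weights if and only if $\min(m,p)=1$. In that case, the finite-horizon and infinite-horizon robust LQG problems have the same value per step in the limit. In all other dimensions, the best guarantee available from the data can require time-varying feedback.

We have not obtained a convergence rate in Theorem 1 or removed its small-gain constraint. It also remains open whether time variation can help when all weights are identity matrices.

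## Appendix

### A. Proof of Lemma 2

Write $g=g_1(1;\delta)$. The rows with $kg=1$ have the form $k=g_1^{-1}(1+\psi\delta,-\psi)$. Membership in $\mathcal C$ means $|\psi|^2-\rho^2|1+\psi\delta|^2\le0$. This is a convex condition because $\rho|\delta|<1$.

As $Y$ varies, $Y_k$ ranges over $\ker k\setminus\{0\}$. This proves $\max_YF_Y=\bar f$.

The function $F_Y$ is unchanged if we rescale $Y$ or add a multiple of $g$ to it. Since $\Omega$ has exactly one positive eigenvalue, we may assume $g^*\Omega Y=0$ and $j(Y)=-j(g)$. Put $\chi=kY$. Then $-j(Y_k)=j(g)(1-|\chi|^2)$, so $|\chi|<1$ by (3), and
$$
F_Y(k)=b(k)\,\frac{a(g)+a(Y)-2\operatorname{Re}(\chi\,Y^*Mg)}{1-|\chi|^2}. \tag{5}
$$
Write $a=\sum_i|a_i|^2$ and $b=\sum_l|b_l|^2$, with $a_i,b_l$ linear. Then (5) equals
$$
\sum_{i,l}x_{il}^*\begin{bmatrix}1&\bar\chi\\ \chi&1\end{bmatrix}^{-1}x_{il},\qquad x_{il}=b_l(k)\begin{bmatrix}a_i(g)\\a_i(Y)\end{bmatrix}.
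$$
The function $(x,X)\mapsto x^*X^{-1}x$ is jointly convex for $X\succ0$. Hence $F_Y$ is convex.

Finally, $g+\zeta Y$ is nonzero and satisfies $j(g+\zeta Y)=j(g)(1-|\zeta|^2)\ge0$ for $|\zeta|\le1$. Its first component therefore does not vanish. Define $D(\zeta)=(g_2+\zeta Y_2)/(g_1+\zeta Y_1)$, so that $|D|\le1$. The identities
$$
\int\frac{1}{|1+\chi\zeta|^2}=\frac1{1-|\chi|^2},\qquad \int\frac{\zeta}{|1+\chi\zeta|^2}=\frac{-\bar\chi}{1-|\chi|^2}
$$
show that the mean of $f(k,g+\zeta Y)$ is (5). ∎

We record two parametrizations for later use.

- For $\delta\in\mathcal S$, the map $q\mapsto\psi=q/(1-q\delta)$ is a bijection from $\mathcal Q$ onto the convex set
$$\mathcal P_\delta=\{\psi\in\mathcal H_\infty:|\psi|\le\rho|1+\psi\delta|\text{ a.e.}\}.$$
- For $q\in\mathcal Q$, the map $\delta\mapsto x=g/(kg)$ is a bijection from $\mathcal S$ onto
$$\mathcal X_q=\{x\in\mathcal H_\infty:x(0)=e_1,\ kx=1,\ j(x)\ge0\text{ a.e.}\},$$
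which is convex by (3).

The inverses are $\psi/(1+\psi\delta)$ and $x_2/x_1$. On $\mathbb T$, both denominators have the form $(1-q\delta)^{-1}$ with $|q\delta|\le\rho$. Their real parts are thus at least $1/2$ on $\mathbb T$, and hence in the disc. This shows that the inverses are analytic.

### B. Proof of Proposition 1

We abbreviate $f((1,-q),(1;\delta))$ to $f(q,\delta)$.

*Step 1: an effective time-invariant policy.* Let $\mathcal I$ be the shift-invariant $\sigma$-field of $Q$. For a uniformly bounded causal operator $X$ that depends shift-equivariantly on $Q$, write $[X]=\mathbb E[X\mid\mathcal I]$, taken entrywise. This is a random Toeplitz operator with the same norm bound. By the mean ergodic theorem, the Cesàro means of $z^{-n}Xz^n$ converge to $[X]$ entrywise in mean square.

Fix $\delta\in\mathcal S$, and let $\Psi$ be as in (1). Since $\Psi=(I+\Psi\delta)Q$, every $x\in\ell_2$ satisfies
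$$
\|\Psi^*x\|^2-\rho^2\|x+\delta^*\Psi^*x\|^2\le0 .
$$
The left side is convex in $\Psi$, so the inequality also holds for $\psi=[\Psi]$. Thus $\psi\in\mathcal P_\delta$ almost surely. Let $q_\delta\in\mathcal Q$ be the corresponding random policy. As $\Phi$ is affine in $\Psi$, Jensen's inequality gives
$$
H(Q,\delta)\ge\mathbb E\int f(q_\delta,\delta). \tag{6}
$$
The policy $q_\delta$ depends on $\delta$. The next step controls this dependence.

*Step 2: imitating a random phase.* Let $D(z,\zeta)$ be a polynomial in $z,z^{-1},\zeta$ with real coefficients. Assume $|D|\le1$ on $\mathbb T^2$ and $D(\cdot,0)\in\mathcal S$. We claim that
$$
V(Q)\ge\mathbb E\iint f\big(q_{D(\cdot,0)}(z),D(z,\zeta)\big). \tag{7}
$$

Choose $n_0$ larger than the degree of $D$ in $z^{-1}$. Let $\mathcal F$ be the set of scalar functions $\varphi\in z^{n_0}\mathcal H_\infty$ with $\|\varphi\|<1$. For $\varphi\in\mathcal F$, the error $\delta_\varphi=D(z,\varphi(z))$ belongs to $\mathcal S$.

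Let $\pi(z,q,\zeta)$ be the harmonic extension of $f(q,D(z,\zeta))$ from $|\zeta|=1$ to the disc. The boundary data are smooth, uniformly in $z$. Thus the derivatives of $\pi$ in $(q,\zeta)$ up to order three are uniformly bounded for $|q|\le\rho$ and $|\zeta|\le1$. Moreover, the matrix $\pi_{q\bar q}$ is positive semidefinite, because $f$ is a sum of squared moduli of holomorphic functions of $q$. Put
$$
\Pi(\varphi)=\mathbb E\int\pi(z,q_{\delta_\varphi},\varphi).
$$
The right side of (7) is $\Pi(0)$.

Fix $\varphi\in\mathcal F$, and let $\delta,\Psi,\psi,q$ be the objects of Step 1 for $\delta_\varphi$. Let $\vartheta$ be $z^{n_0}$ times the real outer function of modulus $(1-|\varphi|)/2$. Then $\varphi+tz^n\vartheta\in\mathcal F$ for $n\ge0$ and $t\in[-1,1]$. The corresponding error is
$$
\delta_t=\delta+tz^nd+t^2z^{2n}d'+O(|t|^3),
$$
where $d,d'\in\mathcal H_\infty$ do not depend on $n$. Iterating $\Psi_t=\Psi+\Psi(\delta_t-\delta)\Psi_t$ gives
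$$
q_{\delta_t}=q+tz^n\dot q_n+t^2z^{2n}\ddot q_n+O(|t|^3).
$$
The coefficients and remainder estimates are uniform in $\mathcal H_\infty$, over $n$, $\varphi$ and the random outcome. Differentiating $q=\psi/(1+\psi\delta)$ yields
$$
\dot q_n=\frac{\chi_n-(\chi_n\delta)q}{1+\psi\delta},\qquad
\chi_n=\big[(z^{-n}\Psi z^n-\psi)\,d\,\Psi\big].
$$
By causality, each Taylor coefficient of $\chi_n$ is a finite sum. The ergodic theorem shows that its Cesàro means tend to zero in mean square. By boundedness, the Cesàro means of $\chi_n$, and hence of $\dot q_n$, tend weakly to zero in $L_2(\mathbb P\times\mathbb T)$.

Now expand $\frac12\sum_\pm\Pi(\varphi\pm tz^n\vartheta)$ in $t$. The linear terms cancel. The quadratic terms are of four kinds.

- The terms containing $\ddot q_n$, or a purely holomorphic second derivative, pair a fixed bounded function with $z^{2n}$ times a uniformly bounded analytic function. They and their conjugates tend to zero, since Fourier tails vanish in $L_2$.
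- The $\pi_{\zeta\bar\zeta}$ term is zero by harmonicity.
- The $\pi_{q\bar q}$ term is nonnegative.
- The mixed term is $2\operatorname{Re}\mathbb E\int(\pi_{q\bar\zeta}\cdot\dot q_n)\bar\vartheta$. Its Cesàro means tend to zero.

For $t\in(0,1]$, the lower Cesàro limit of this symmetric average is therefore at least $\Pi(\varphi)-Ct^3$, with $C$ independent of $\varphi$.

Fix $\gamma>0$ and $\eta\in(0,1)$. Choose $\varphi$ within $\eta$ of the supremum of $\Pi+\gamma\|\cdot\|_2^2$ on $\mathcal F$. The preceding estimate and the parallelogram identity imply
$$
\gamma t^2\|\vartheta\|_2^2\le\eta+Ct^3 .
$$
Taking $t=\eta^{1/3}$ shows that $\|1-|\varphi|\|_2\to0$ as $\eta\to0$. Also, $\Pi(\varphi)\ge\Pi(0)-\gamma-\eta$.

The functions $\pi$ and $f(q,D(z,\zeta))$ are Lipschitz in $\zeta$ and agree on $|\zeta|=1$. By (6),
$$
V(Q)\ge\Pi(\varphi)-C\|1-|\varphi|\|_2 .
$$
Letting $\eta\to0$ and then $\gamma\to0$ proves (7).

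*Step 3: choosing the phase direction.* Let $\delta\in\mathcal S$ be a polynomial. Put $g=(1;\delta)$ and $k=(1+\psi\delta,-\psi)$, with $\psi$ from Step 1. Since $\mathcal P_\delta$ is convex, $\mathbb E\psi$ corresponds to a deterministic $\hat q\in\mathcal Q$.

Where $|\delta(z)|<1$, choose $Y$ measurably so that $F_Y(\mathbb Ek)=\bar f(\mathbb Ek,g)$. Let $D(z,\cdot)$ be the map from Lemma 2. Where $|\delta(z)|=1$, let $D(z,\cdot)\equiv\delta(z)$ and use the convex function $a(g)b(k)$ in place of $F_Y$. Make these choices on the upper semicircle and extend them by conjugation.

The two-variable Fejér means $D_n$ of $D$ satisfy the hypotheses of Step 2 and converge to $D$ in $L_2(\mathbb T^2)$. Their centers $D_n(\cdot,0)$ converge uniformly to the polynomial $\delta$. Hence $q_{D_n(\cdot,0)}\to q_\delta$ uniformly. Passing to the limit in (7) and using Lemma 2,
$$
V(Q)\ge\mathbb E\int F_Y(k)\ge\int F_Y(\mathbb Ek)=\bar H(\hat q,\delta).
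$$
Polynomials are $L_2$-dense in $\mathcal S$, and $\bar H(q,\cdot)$ is $L_2$-Lipschitz uniformly in $q$. This proves the first assertion. If $Q=q\in\mathcal Q$, then $\hat q=q$. Together with $\bar H\ge H$, this proves the second. ∎

### C. Proof of Theorem 2

Proposition 1 gives $V_{TI}\ge\sup\inf\bar H$. For the converse, we obtain a nearly worst-case mixture of errors and merge it into one error. All constants below depend only on $\widehat G$, the weights and $\rho$.

*Step 1: a mixture of errors.* Let $q_0$ minimize $V$. The Hessian of $f$ in $q$ is uniformly bounded. For a sufficiently large $\Lambda$, the function $H(q,\delta)+\Lambda\|q-q_0\|_2^2$ is thus convex on $\mathcal Q$ for every $\delta$. Its min-max value is $V_{TI}$.

We use the following form of the minimax theorem [19]. A minimum over a compact convex set commutes with a supremum over a convex set if the function is convex and lower semicontinuous in the first variable and affine in the second. Apply it to $\mathcal Q$, with its weak topology, and to the finitely supported laws on $\mathcal S$. For each $\eta\in(0,1)$, we obtain a random $\delta$ with finitely many values such that
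$$
\mathbb EH(q,\delta)+\Lambda\|q-q_0\|_2^2\ge V_{TI}-\eta\qquad\text{for all }q\in\mathcal Q. \tag{8}
$$

*Step 2: merging the mixture.* Put $k_0=(1,-q_0)$, $b_0=b(k_0)$ and $\lambda=\lambda(k_0)$. Define
$$
\xi=\frac{g}{k_0g},\qquad x=\mathbb E\xi,\qquad Y=\xi-x\in\ker k_0 .
$$
Then $x\in\mathcal X_{q_0}$, so it corresponds to some $\bar\delta\in\mathcal S$. By (3),
$$
j(x)=\mathbb Ej(\xi)+\mathbb E[-j(Y)]\ge C^{-1}\mathbb E|Y|^2. \tag{9}
$$
Let $M_\lambda=M+\lambda\Omega$, with quadratic form $a_\lambda=a+\lambda j$. Then $a_\lambda(Y)\le0$. Proposition 1 gives
$$
\int b_0a_\lambda(x')\le V_{TI}\qquad\text{for all }x'\in\mathcal X_{q_0}. \tag{10}
$$
We also have $\mathbb Ea(\xi)=a_\lambda(x)-\mathbb E[-a_\lambda(Y)+\lambda j(\xi)]$, and both terms in the brackets are nonnegative. Combining this identity with (10), and with (8) at $q_0$, yields
$$
\int b_0a_\lambda(x)\ge V_{TI}-\eta,\qquad
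\int b_0\,\mathbb E[-a_\lambda(Y)+\lambda j(\xi)]\le\eta. \tag{11}
$$

*Step 3: comparison with another policy.* Fix $q'\in\mathcal Q$, put $k'=(1,-q')$, and let $\kappa=k'/(k'x)-k_0$. Then $\kappa\in\mathcal H_\infty$, $\|\kappa\|\le C$ and $\kappa x=0$.

By convexity of $\mathcal P_{\bar\delta}$, the row $k_0+t\kappa$ represents a policy $q_t\in\mathcal Q$ for $t\in[0,1]$. It satisfies $\|q_t-q_0\|\le Ct$. The function
$$
\phi(t)=\mathbb EH(q_t,\delta)=\int\mathbb E\,\frac{b(k_0+t\kappa)\,a(\xi)}{|1+t\kappa Y|^2}
$$
has a uniformly bounded second derivative. Since $\phi(0)\le V_{TI}$, (8) gives $\phi(t)\ge\phi(0)-\eta-Ct^2$. Taking $t=\sqrt\eta$, we obtain
$$
\phi'(0)\ge-C\sqrt\eta. \tag{12}
$$

For $k\in\mathcal C_x$, set $Y_k=Y-(kY)x$ and
$$
F(k)=b(k)\Big(a(x)+\mathbb E\Big[\frac{j(Y)}{j(Y_k)}\,a(Y_k)\Big]\Big),
$$
where terms with $Y=0$ are omitted. By (9), $F$ is a convex combination of $a(x)b(k)$ and functions $F_Y$ from Lemma 2. It is therefore convex and at most $\bar f(k,x)$. Moreover, $F(k_0)=b_0\mathbb Ea(\xi)$. With $\tilde\phi(t)=\int F(k_0+t\kappa)$, it follows that
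$$
\bar H(q',\bar\delta)\ge\tilde\phi(1)\ge\phi(0)+\tilde\phi'(0). \tag{13}
$$

*Step 4: the two derivatives nearly agree.* Let $\lambda_Y=a(Y)/(-j(Y))$, with $\lambda_Y=\lambda$ if $Y=0$. The terms involving the derivative of $b$ cancel, leaving
$$
\phi'(0)-\tilde\phi'(0)=-2\operatorname{Re}\int b_0\,\mathbb E\Big[\kappa Y\big(a(\xi)-Y^*(M+\lambda_Y\Omega)x\big)\Big].
$$
The inner parenthesis equals
$$
a_\lambda(x)+x^*M_\lambda Y+(\lambda-\lambda_Y)Y^*\Omega x+a_\lambda(Y)-\lambda j(\xi).
$$
The first term contributes zero because $\mathbb EY=0$. By (3),
$$
0\le(\lambda-\lambda_Y)|Y|^2\le C(\lambda-\lambda_Y)(-j(Y))=-Ca_\lambda(Y).
$$
Hence the last three terms contribute $O(\eta)$, by (11).

The remaining contribution is $-2\operatorname{Re}\int b_0x^*M_\lambda Z$, where $Z=\mathbb E[(\kappa Y)Y]$. This function is analytic and satisfies $Z(0)=0$ and $k_0Z=0$. By (9), $|Z|\le Cj(x)$. There is thus a constant $t_0>0$ such that $x+tZ\in\mathcal X_{q_0}$ for $|t|\le t_0$. Equations (10) and (11) give
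$$
2t\operatorname{Re}\int b_0x^*M_\lambda Z\le\eta+Ct^2 .
$$
Taking $t=\pm t_0\sqrt\eta$ shows that this contribution is $O(\sqrt\eta)$.

Together with (8), (12) and (13), this proves
$$
\bar H(q',\bar\delta)\ge V_{TI}-C\sqrt\eta .
$$
Neither $\bar\delta$ nor $C$ depends on $q'$. Letting $\eta\to0$ completes the proof. ∎

### D. Proof of Theorem 3

By (1) and strict causality,
$$
H(Q,\Delta)=H(0,\Delta)+2\langle LG\Sigma_w,G\Psi G\rangle+\|D_1(G;I)\Psi(I,G)D_2\|_2^2. \tag{14}
$$
For periodic operators, inner products and norms are taken per step. The costs of $0$ and $Q_\tau$ depend only on the leading $2\times2$ block of $\Delta$. We write that block as $zU$, where $U\in\mathcal H_\infty$ and $\|U\|\le1$.

*Step 1: the worst open-loop errors.* On $\mathbb T$, let
$$
\mu=(1-\beta^2)|h|^2/20\in[1/380,\,19/20],\qquad \mu'=1-\nu-\mu .
$$
For small $\theta$, both are bounded away from zero. For scalar $\varphi\in\mathcal H_\infty$, the Poisson and Cauchy formulas give $20\int\mu\varphi=\varphi(\beta)=\langle h,\varphi\rangle$.

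Put $d_i=(I-U^*U)_{ii}\ge0$ and $d=(I-UU^*)_{11}\ge0$. The part of the integrand of $H(0,\Delta)$ that is quadratic in $U$ is
$$
\begin{aligned}
&2|U_{11}|^2+2\nu|U_{12}|^2+|U_{21}|^2+\nu|U_{22}|^2\\
&\quad=2+\nu-(1+\mu')d_1-\nu d_2-(\nu+\mu)d-\mu|U_{12}|^2-\mu'|U_{21}|^2 .
\end{aligned}
$$
By (4), the linear part integrates to $2s\operatorname{Re}\int(\mu U_{12}+\mu'U_{21})$. Completing squares gives
$$
H(0,\Delta)=V(0)-\int\Big[(1+\mu')d_1+\nu d_2+(\nu+\mu)d+\mu|U_{12}-s|^2+\mu'|U_{21}-s|^2\Big]. \tag{15}
$$
The constant is $V(0)$ because the integral vanishes at
$$
U_\sigma=\begin{bmatrix}\sigma c&s\\s&-\sigma c\end{bmatrix},\qquad\sigma=\pm1 .
$$

Every maximizing sequence approaches $\{U_+,U_-\}$ in $L_2$. Indeed, (15) forces $U_{12},U_{21}\to s$ and $d_1,d_2\to0$. Since $|(U^*U)_{12}|^2\le d_1d_2$, it follows that $\bar U_{11}+U_{22}\to0$ in $L_2$. Both diagonal entries are analytic, so their nonconstant parts tend to zero. Their constant parts are real, asymptotically opposite, and tend to $c$ in modulus.

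*Step 2: the linear term at these errors.* At $U_\sigma$,
$$
G_{11}=\sigma cz,\quad G_{22}=-\sigma cz,\quad G_{12}=z(s+h/\theta),\quad G_{21}=zs(2-\nu-h/20).
$$
For $n\ne0$, the $n$-th Fourier coefficient of $2\nu|G_{12}|^2+|G_{21}|^2$ is $\omega\beta^{|n|}$. Here
$$
\omega=\frac{2\theta}{1-\beta^2}+O(\theta^4)>0
$$
does not depend on $\sigma$. For scalar $\varphi\in\mathcal H_\infty$, the diagonal entries contribute zero to the following inner product, by strict causality. Hence
$$
\langle LG\Sigma_w,Ge_2\varphi e_2^{\mathsf T}G\rangle=\int\big(2\nu|G_{12}|^2+|G_{21}|^2\big)G_{22}\varphi=-\sigma c\beta\omega\,\varphi(\beta). \tag{16}
$$

*Step 3: the periodic controller.* Let $S$ denote multiplication by $(-1)^t$. Since $\widehat G_{22}=0$, the proposed controller has $Q_\tau=K=\tau Se_2e_2^{\mathsf T}$. Only the $(2,2)$ entry of $\Psi$ is nonzero, and it equals
$$
\tau S+\tau^2\Delta_{22}(-z)+O(\tau^3)
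$$
in operator norm. The term of (14) that is linear in $\tau$ averages to zero. Therefore, uniformly in $U$,
$$
H(Q_\tau,\Delta)=H(0,\Delta)+\tau^2\Gamma(U)+O(\tau^3),
$$
where
$$
\Gamma(U)=2\langle LG\Sigma_w,Ge_2\Delta_{22}(-z)e_2^{\mathsf T}G\rangle+\int A(z)B(-z),
$$
with $A=2|G_{12}|^2+|G_{22}|^2+1$ and $B=|G_{21}|^2+\nu|G_{22}|^2+\theta^4$.

At $U_\sigma$, we have $A=2\theta^{-2}|h|^2+O(1)$ and $B=\theta^3+O(\theta^4)$. Applying (16) with $\varphi=\sigma cz$ gives
$$
\Gamma(U_\sigma)=\frac{2\theta(1-2\beta^2)}{1-\beta^2}+O(\theta^2).
$$
Since $2\beta^2>1$, we can fix $\theta$ so that both values are negative.

The function $\Gamma$ is bounded and $L_2$-continuous on the unit ball. It is thus bounded above by a negative constant on a neighborhood of $\{U_+,U_-\}$. Outside that neighborhood, Step 1 bounds $H(0,\Delta)$ away from $V(0)$. For a sufficiently small $\tau\in(0,\rho]$, we conclude that
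$$
V(Q_\tau)\le V(0)-\gamma\quad\text{for some }\gamma>0. \tag{17}
$$
The parameter $\ell$ enters both costs only through the same additive constant. Hence $\tau$ and $\gamma$ do not depend on $\ell$.

*Step 4: time-invariant controllers.* Let $Q\in\mathcal H_\infty$ with $\|Q\|<1$. Put $\Delta_\sigma=zU_\sigma$, padded with zeros, and let $\Psi_\sigma$ be the corresponding response. Let $\Psi_\sigma^\circ$ be $\Psi_\sigma$ with its $(2,2)$ entry set to zero.

The last term of (14) is at least $\|R^{1/2}\Psi_\sigma\Sigma_v^{1/2}\|_2^2$. For $\ell\ge1$, equations (14)–(16) therefore give
$$
H(Q,\Delta_\sigma)-V(0)\ge-2\sigma c\beta\omega\,\Psi_{\sigma,22}(\beta)-C\|\Psi_\sigma^\circ\|_2+\ell\theta^4\|\Psi_\sigma^\circ\|_2^2, \tag{18}
$$
with $C$ independent of $\ell$ and $Q$. Note also that $\|\Psi_\sigma(\beta)\|\le(1-\beta)^{-1}$.

Suppose that, for some $\eta>0$ and a sequence $\ell\to\infty$, there are such policies with $V(Q_\ell)\le V(0)-\eta$. Then (18) forces $\Psi_\sigma^\circ\to0$ in $L_2$, and hence at the point $\beta$, for both signs.

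Pass to a subsequence with $Q_\ell(\beta)\to Q_\infty$. The limit of $\Psi_\sigma(\beta)$ is
$$
(I-Q_\infty\Delta_\sigma(\beta))^{-1}Q_\infty=Q_\infty(I-\Delta_\sigma(\beta)Q_\infty)^{-1}.
$$
It has the same range and kernel as $Q_\infty$. Thus $Q_\infty=q\,e_2e_2^{\mathsf T}$ for some $q\in[-1,1]$, and
$$
\Psi_{\sigma,22}(\beta)\to\frac{q}{1+\sigma c\beta q}.
$$
The denominator is positive. Choose $\sigma$ with $\sigma q\le0$. The first term on the right of (18) then has a nonnegative limit. The other two sum to at least $-C^2/(4\ell\theta^4)$, which tends to zero. This contradicts $V(Q_\ell)\le V(0)-\eta$.

It follows that
$$
V(0)-\inf\{V(Q):Q\in\mathcal H_\infty,\ \|Q\|<1\}\longrightarrow0\qquad\text{as }\ell\to\infty .
$$
Together with (17) and Lemma 1, this proves both assertions. ∎
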